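# Exact System Identification via Parabolic Relaxation: A Proof Without Duality

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Nasir, Madani, and Davoudi on identifying a linear system by penalized parabolic relaxation. The theorem states that a solution of the system equations is the unique optimum of the relaxation, provided that its Jacobian has independent columns and the initial guess lies within an explicit radius of it. Our proof compares objective values directly, using the triangle and Cauchy–Schwarz inequalities. It also yields a radius at least twice the original one. A scalar example shows that the new constant cannot be increased.**

***Index Terms*—Convex relaxation, Identification, Sharp minima.**

## I. Introduction

Identifying a linear system from a trajectory with missing states amounts to solving bilinear equations. Nasir, Madani, and Davoudi [1] relax these equations to convex quadratic inequalities and minimize a penalty centered at an initial guess. Their main result [1, Theorem 1] guarantees exact recovery when the Jacobian at the ground truth has independent columns and the guess is close enough. Its proof constructs a dual certificate, as do related results for general quadratic programs [2], [3].

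Here, we argue with the primal problem alone. The relaxed constraints force the penalty centered at the ground truth to grow linearly with the distance from it. Moving the center to a nearby guess adds an affine term whose slope is too small to cancel this growth. These two observations prove optimality and uniqueness together, under the hypotheses of [1] and with at least twice the radius.

Section II fixes notation. Section III recalls the problem, the earlier proofs, and the relaxation. Section IV contains the theorem and its proof, Section V shows that the constant is tight, and Section VI concludes.

## II. Notations and Terminologies

Bold lower-case and upper-case letters stand for vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. A ring, as in $\mathring{\mathbf A}$, marks the ground truth, and a check, as in $\check{\mathbf A}$, marks the initial guess. The prefix $\Delta$ denotes deviation from the ground truth, e.g., $\Delta\mathbf A=\mathbf A-\mathring{\mathbf A}$.

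## III. Identification of Linear Systems

### A. Problem Formulation

On the horizon $\mathcal T=\{1,\dots,\tau\}$, let

$$
\mathbf x[t+1]=\mathbf A\mathbf x[t]+\mathbf B\mathbf u[t],\qquad 
\mathbf y[t]=\mathbf C\mathbf x[t]+\mathbf D\mathbf u[t], \tag{1}
$$

where $\mathbf x[t]\in\mathbb R^n$, $\mathbf y[t]\in\mathbb R^m$, and $\mathbf u[t]\in\mathbb R^o$. The unknowns are $\mathbf A,\mathbf B,\mathbf C,\mathbf D$ and the states at times $\mathcal T'\subseteq\mathcal T\cup\{\tau+1\}$. We stack their entries in a vector $\mathbf z$. All other quantities are data. The equations are bilinear at the times $\mathcal S\triangleq\mathcal T\cap\mathcal T'$ and linear at the other times.

To treat both equations at once, let $\mathcal K\triangleq\{1,\dots,n+m\}$. For $k\in\mathcal K$, let $\mathbf w_k^\top$, $\mathbf v_k^\top$, and $h_k[t]$ be the $k$-th rows of

$$
\begin{bmatrix}\mathbf A\\ \mathbf C\end{bmatrix},\qquad
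\begin{bmatrix}\mathbf B\\ \mathbf D\end{bmatrix},\qquad
\begin{bmatrix}\mathbf x[t+1]\\ \mathbf y[t]\end{bmatrix},
$$

respectively. The identification problem is to find $\mathbf z$ such that

$$
r_{kt}(\mathbf z)\triangleq h_k[t]-\mathbf v_k^\top\mathbf u[t]-\mathbf w_k^\top\mathbf x[t]=0,\qquad k\in\mathcal K,\ t\in\mathcal T. \tag{2}
$$

### B. State-of-the-Art Proofs

*1) Dual Certificates:* The proof in [1] encodes the relaxed constraints as membership of a block matrix in a cone. It obtains multipliers from the pseudoinverse of the Jacobian and assembles them into a second block matrix. It then invokes stationarity, bounds the multipliers to get diagonal dominance, and appeals to a description of the dual cone. Uniqueness requires a further argument, which is left implicit. The analysis of general quadratic programs in [2, Lemmas 4 and 5] also rests on bounded multipliers and diagonal dominance. For semidefinite relaxations, [3] uses small multipliers to obtain an exactness radius in terms of a singular value of the Jacobian.

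*2) Primal Arguments:* We borrow the classical principle that a *sharp* minimum, one with linear growth, survives small linear perturbations. This principle and its link to finite termination are developed in [4]–[6], and sharpness of convex recovery programs is studied in [7]. Analyzing a convex program by linearizing at the ground truth is also the approach of anchored regression [8], [9]. Our contribution is the direct sharpness estimate (12) for the relaxation of [1]. The proof uses no result from these works.

### C. Parabolic Relaxation

The relaxation of [1] has scalar variables $\bar w_k$ and $\bar x_t$ that stand for $\|\mathbf w_k\|^2$ and $\|\mathbf x[t]\|^2$. The $\bar w_k$ are the entries of the vectors called $\bar{\mathbf a}$ and $\bar{\mathbf c}$ there. For every $k\in\mathcal K$ and both signs, the constraints are

$$
\begin{aligned}
&\bar w_k+\bar x_t\pm2\big(h_k[t]-\mathbf v_k^\top\mathbf u[t]\big)\ge\|\mathbf w_k\pm\mathbf x[t]\|^2, && t\in\mathcal S,\\
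&r_{kt}(\mathbf z)=0, && t\in\mathcal T\setminus\mathcal S,\\
&\bar x_t\ge\|\mathbf x[t]\|^2, && t\in\mathcal T',\\
&\bar w_k\ge\|\mathbf w_k\|^2.
\end{aligned} \tag{3}
$$

We replace the auxiliary variables by their slacks $\alpha_k\triangleq\bar w_k-\|\mathbf w_k\|^2$ and $\beta_t\triangleq\bar x_t-\|\mathbf x[t]\|^2$, which also appear in [1]. Expanding the square turns (3) into

$$
\alpha_k,\beta_t\ge0,\qquad
2|r_{kt}(\mathbf z)|\le\alpha_k+\beta_t\ \ (t\in\mathcal S),\qquad
r_{kt}(\mathbf z)=0\ \ (t\in\mathcal T\setminus\mathcal S). \tag{4}
$$

### D. Sequential Penalization

Fix $\eta_1,\eta_2,\eta_3>0$, and put $\omega_k=\eta_1$ for $k\le n$ and $\omega_k=\eta_2$ for $k>n$. Given a guess $(\check{\mathbf A},\check{\mathbf C},\{\check{\mathbf x}[t]\}_{t\in\mathcal T'})$, the penalty is

$$
\sum_{k\in\mathcal K}\omega_k\big(\bar w_k-2\check{\mathbf w}_k^\top\mathbf w_k+\|\check{\mathbf w}_k\|^2\big)
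+\eta_3\sum_{t\in\mathcal T'}\big(\bar x_t-2\check{\mathbf x}[t]^\top\mathbf x[t]+\|\check{\mathbf x}[t]\|^2\big).
$$

In terms of the slacks, the *penalized parabolic relaxation* minimizes

$$
f(\mathbf z,\boldsymbol\alpha,\boldsymbol\beta)\triangleq
\sum_{k\in\mathcal K}\omega_k\big(\alpha_k+\|\mathbf w_k-\check{\mathbf w}_k\|^2\big)
+\eta_3\sum_{t\in\mathcal T'}\big(\beta_t+\|\mathbf x[t]-\check{\mathbf x}[t]\|^2\big) \tag{5}
$$

subject to (4). The sequential method [1, Algorithm 1] solves this problem repeatedly, taking each solution as the next guess.

## IV. Theoretical Guarantees

The theorem involves a regularity condition and three numbers.

**Definition 1.** *Let $\mathring{\mathbf z}$ solve (2), and let $\mathbf J$ be the Jacobian of $(r_{kt})_{k\in\mathcal K,t\in\mathcal T}$ at $\mathring{\mathbf z}$. Following [1], we say that $\mathring{\mathbf z}$ satisfies the linear independence constraint qualification (LICQ) if $\mathbf J$ has independent columns, i.e., if*

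$$
\sigma\triangleq\min_{\|\mathbf e\|=1}\|\mathbf J\mathbf e\|>0 .
$$

*With the convention $\eta/0=\infty$, also set*

$$
\mu\triangleq\min\left\{\frac{\eta_1}{\sqrt{|\mathcal S|}},\frac{\eta_2}{\sqrt{|\mathcal S|}},\frac{\eta_3}{\sqrt{n+m}}\right\},
$$

$$
d\triangleq\Big(\eta_1^2\|\mathring{\mathbf A}-\check{\mathbf A}\|^2+\eta_2^2\|\mathring{\mathbf C}-\check{\mathbf C}\|^2+\eta_3^2\sum_{t\in\mathcal T'}\|\mathring{\mathbf x}[t]-\check{\mathbf x}[t]\|^2\Big)^{1/2}.
$$

**Theorem 1.** *Suppose that $\mathring{\mathbf z}$ solves (2) and satisfies LICQ, and that*

$$
d<\mu\sigma. \tag{6}
$$

*Then $(\mathring{\mathbf z},\mathbf 0,\mathbf 0)$ is the unique minimizer of (5) subject to (4).*

This contains [1, Theorem 1], which reaches the same conclusion from LICQ and

$$
d<\min\left\{\frac{\eta_1}{\sqrt\tau},\frac{\eta_2}{\sqrt\tau},\frac{\eta_3}{\sqrt{n+m}}\right\}\frac s2, \tag{7}
$$

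where $s=\sigma$ if $\mathbf J$ has full row rank and $s=0$ otherwise. Indeed, $|\mathcal S|\le\tau$ and $s\le\sigma$, so the right side of (7) is at most $\mu\sigma/2$.

**Corollary 1.** *If the iterates of the sequential method converge to a solution of (2) that satisfies LICQ, then they equal that solution after finitely many rounds.*

*Proof of Theorem 1.* The point $(\mathring{\mathbf z},\mathbf 0,\mathbf 0)$ satisfies (4). Call its objective value $\mathring f$. Take any feasible $(\mathbf z,\boldsymbol\alpha,\boldsymbol\beta)$, with objective value $f$, and define the nonnegative numbers

$$
p_k\triangleq\alpha_k+\|\Delta\mathbf w_k\|^2,\qquad
q_t\triangleq\beta_t+\|\Delta\mathbf x[t]\|^2,\qquad
P\triangleq\sum_{k\in\mathcal K}\omega_kp_k+\eta_3\sum_{t\in\mathcal T'}q_t. \tag{8}
$$

Thus $P$ is the penalty (5) centered at the ground truth.

*Step 1: $P$ grows linearly.* Since $r_{kt}(\mathring{\mathbf z})=0$, expanding the product in (2) gives

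$$
r_{kt}(\mathbf z)=(\mathbf J\Delta\mathbf z)_{kt}-\Delta\mathbf w_k^\top\Delta\mathbf x[t]. \tag{9}
$$

For $t\in\mathcal T\setminus\mathcal S$, both $r_{kt}(\mathbf z)$ and $\Delta\mathbf x[t]$ vanish, so $(\mathbf J\Delta\mathbf z)_{kt}=0$. For $t\in\mathcal S$, (4) gives

$$
2|(\mathbf J\Delta\mathbf z)_{kt}|\le\alpha_k+\beta_t+2\|\Delta\mathbf w_k\|\,\|\Delta\mathbf x[t]\|\le p_k+q_t. \tag{10}
$$

The $\mathcal K\times\mathcal S$ matrix with entries $p_k$ has norm $\sqrt{|\mathcal S|}\,\|\mathbf p\|$, and the one with entries $q_t$ has norm at most $\sqrt{n+m}\,\|\mathbf q\|$. By the triangle inequality,

$$
2\sigma\|\Delta\mathbf z\|\le2\|\mathbf J\Delta\mathbf z\|\le\sqrt{|\mathcal S|}\,\|\mathbf p\|+\sqrt{n+m}\,\|\mathbf q\|. \tag{11}
$$

Multiplying by $\mu$ and using $\|\mathbf p\|\le\sum_kp_k$ and $\|\mathbf q\|\le\sum_tq_t$, we obtain

$$
2\mu\sigma\|\Delta\mathbf z\|\le P. \tag{12}
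$$

*Step 2: The guess cannot cancel this growth.* Expand the squares in (5) about the ground truth, and apply the Cauchy–Schwarz inequality and then (12):

$$
\begin{aligned}
f-\mathring f&=P+2\sum_{k\in\mathcal K}\omega_k(\mathring{\mathbf w}_k-\check{\mathbf w}_k)^\top\Delta\mathbf w_k
+2\eta_3\sum_{t\in\mathcal T'}(\mathring{\mathbf x}[t]-\check{\mathbf x}[t])^\top\Delta\mathbf x[t]\\
&\ge P-2d\,\|\Delta\mathbf z\|\\
&\ge2(\mu\sigma-d)\|\Delta\mathbf z\|.
\end{aligned} \tag{13}
$$

If $f\le\mathring f$, then (6) and (13) force $\Delta\mathbf z=\mathbf 0$, and then $P=0$. By (8), $\boldsymbol\alpha=\mathbf 0$ and $\boldsymbol\beta=\mathbf 0$. □

*Proof of Corollary 1.* Along the iterates, $d$ tends to zero. Hence (6) holds in every sufficiently late round, and each such round returns $\mathring{\mathbf z}$. □

**Remark 1 (Rank conditions).** As printed, [1] uses independent columns to define LICQ but full row rank to define $s$, so (7) has content only for square $\mathbf J$. Theorem 1 covers that statement and also the overdetermined case, which appears to be the intended one. Independent rows would not suffice when $\mathbf J$ has more columns than rows. In that case, the implicit function theorem gives other solutions of (2) arbitrarily near $\mathring{\mathbf z}$. Any of them, used as the guess, attains the least possible value $f=0$.

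**Remark 2 (Form of the penalty).** We read the trace terms in [1, (14a)] as Frobenius inner products. We take the last sum there over $\mathcal T'$, where $\bar x_t$ and $\check{\mathbf x}[t]$ are defined, although it is printed over $\mathcal T$. One may instead leave an unknown final state $\mathbf x[\tau+1]$ unpenalized and drop its auxiliary variable. The same proof then applies with the sums over $\mathcal T'$ restricted to $\mathcal S$, because (10) involves only $t\in\mathcal S$.

## V. Tightness of the Radius

The next example shows that Theorem 1 fails if the right side of (6) is multiplied by any constant greater than one.

**Example 1.** Let $n=m=o=1$, $\tau=3$, and $\mathcal T'=\{2\}$, with data

$$
(u[1],u[2],u[3])=(1,0,1),\qquad x[1]=x[3]=0,\qquad x[4]=\tfrac12,\qquad y\equiv0.
$$

Writing $x$ for $x[2]$, the six residuals are

$$
x-B,\qquad -Ax,\qquad \tfrac12-B,\qquad -D,\qquad -Cx,\qquad -D.
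$$

They vanish simultaneously only at $\mathring A=\mathring C=\mathring D=0$ and $\mathring B=\mathring x=\frac12$. At this point,

$$
\|\mathbf J\Delta\mathbf z\|^2=\tfrac14(\Delta A)^2+\tfrac14(\Delta C)^2+2(\Delta D)^2+\big[(\Delta x-\Delta B)^2+(\Delta B)^2\big].
$$

The bracketed form has least eigenvalue $(3-\sqrt5)/2>\frac14$, so $\sigma=\frac12$. Choosing $\eta_1=\eta_2=1$ and $\eta_3=2$ gives $\mu\sigma=\frac12$.

For any $\varepsilon>0$, take the guess $\check A=\frac12+\varepsilon$, $\check C=0$, $\check x=\frac12$, so that $d=\mu\sigma+\varepsilon$. Starting from the ground truth with zero slacks, change only $A$ and $\alpha_1$, setting both to $\varepsilon$. The only nonzero residual is $-Ax=-\varepsilon/2$, so (4) holds. The objective value is

$$
f=\varepsilon+\tfrac14<\big(\tfrac12+\varepsilon\big)^2=\mathring f .
$$

Hence the ground truth is not optimal.

## VI. Conclusion

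Under LICQ, the parabolic constraints make the penalty centered at the ground truth grow linearly. This one estimate proves the exact recovery theorem of [1] for linear systems, including uniqueness, without multipliers, pseudoinverses, or dual cones. The resulting radius is at least twice the original, and its constant is optimal.
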